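# Inference for the Number of Topics in the Latent Dirichlet Allocation Model: Convergence That Is Uniform in the Size of the Corpus

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Doss (2019) proposed a pseudo-marginal Metropolis-Hastings algorithm for Latent Dirichlet Allocation with an unknown number of topics. They proved that, for a fixed corpus, its output converges to the posterior distribution as the lengths $m$ and $n$ of its inner and outer loops go to infinity. They gave no rate. We rearrange the Gibbs updates in the inner loop and show that the convergence then holds as $n\to\infty$ uniformly in $m$ and, on average over corpora generated by the model, uniformly in the number of documents. For a fixed vocabulary and bounded document lengths, any prescribed accuracy is thus reached with $O(N^2)$ single-word updates, where $N$ is the number of words. The prior on the number of topics is arbitrary, and we assume no identifiability, no warm start, and no mixing property of the Gibbs sampler. We also show that the original inner loop can require $mn$ to be exponentially large in the number of documents.

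*Key words and phrases:* Collapsed Gibbs sampler, computational complexity, latent Dirichlet allocation, marginal likelihood, pseudo-marginal algorithm.

# 1 Introduction

Latent Dirichlet Allocation (LDA, Blei et al. 2003) describes a corpus of $D$ documents written in a vocabulary $\{1,\dots,V\}$, where $V\ge2$. Document $d$ has $n_d$ words, and $N=\sum_d n_d$. We number the documents so that $n_1\ge\dots\ge n_D\ge 1$, and list the words $\boldsymbol w=(w_1,\dots,w_N)$ one document after another. Let $\alpha,\eta>0$, and let $\nu_T$ be a probability distribution on the positive integers, with support $\mathcal T$. The model is the following hierarchy.

1. The number of topics $T$ is drawn from $\nu_T$.
2. The topics $\beta_1,\dots,\beta_T$ are drawn from $\mathrm{Dir}_V(\eta,\dots,\eta)$ and the proportions $\theta_1,\dots,\theta_D$ from $\mathrm{Dir}_T(\alpha,\dots,\alpha)$, all independently.
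3. Independently for each position $j$ of each document $d$, a label $z_j$ is drawn from $\theta_d$, and then $w_j$ is drawn from $\beta_{z_j}$.

We wish to simulate from the posterior distribution $\nu_{\vartheta\mid\boldsymbol w}$ of $\vartheta=(T,\boldsymbol\beta,\boldsymbol\theta,\boldsymbol z)$. We write $\Pr_t$ for probability given $T=t$, $m_{\boldsymbol w}(t)=\Pr_t(\boldsymbol w)$ for the marginal likelihood, and $\|\cdot\|$ for total variation distance.

A Metropolis-Hastings chain on $\mathcal T$ would need the intractable numbers $m_{\boldsymbol w}(t)$. Following Beaumont (2003) and Andrieu and Roberts (2009), Chen and Doss (2019) replace them by unbiased estimates, and so obtain a pseudo-marginal Metropolis-Hastings (PMMH) algorithm. Let $g_t$ be the transition function for one sweep of the collapsed Gibbs sampler (CGS) of Griffiths and Steyvers (2004), and let $\boldsymbol z_0,\dots,\boldsymbol z_m$ be a run of that chain. Their estimate is

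$$\check m_{\boldsymbol w}(t)=\frac1m\sum_{l=1}^m\frac{\Pr_t(\boldsymbol w,\boldsymbol z_l)}{g_t(\boldsymbol z_{l-1},\boldsymbol z_l)}.\tag{1.1}$$

Their main result, Theorem 3 of their paper, concerns a fixed corpus. Under a minorization condition, it says that the distribution of the output after $n$ iterations tends to the posterior as $m,n\to\infty$. (It assumes that $\mathcal T$ is finite; their supplement treats infinite $\mathcal T$.) It leaves open how large $m$ and $n$ must be when the corpus is large.

We answer this question when $V$ is fixed and the document lengths are bounded by a fixed $L$. With (1.1), there is a set of topic matrices of positive prior probability for which $mn$ must be exponential in $D$. We therefore replace (1.1) by an estimate that uses the same Gibbs updates, at most $mN^2$ of them, but brings in the words one at a time. Let $\mu^{m,n}$ be the distribution of the resulting output. We prove that

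$$\lim_{n\to\infty}\ \sup_{m\ge1}\ \sup_{D\ge1}\ \sup_{n_1,\dots,n_D\le L}E\,\big\|\mu^{m,n}-\nu_{\vartheta\mid\boldsymbol w}\big\|=0,\tag{1.2}$$

where the expectation is over $\boldsymbol w$ generated by the model. For finite $\mathcal T$ we give rates. The fixed-corpus conclusions of Chen and Doss continue to hold.

The estimate is built from known ideas. Adding observations sequentially is the approach of Chopin (2002), and it was used for LDA by Canini et al. (2009) and Wallach et al. (2009). Our inner loop is a one-chain version of the waste-free sampler of Dau and Chopin (2022). Recovering the latent variables exactly from such a sampler is due to Andrieu et al. (2010). Our contributions are (1.2) and the lower bound.

Existing theory does not yield (1.2). Quantitative results on PMMH algorithms (Andrieu and Vihola, 2015; Andrieu et al., 2022) take control of the estimate as a hypothesis. Complexity bounds for sequential samplers assume that the Markov kernels mix, either globally (Marion et al., 2023; Le Fay et al., 2026) or within the cells of a partition (Mathews and Schmidler, 2022). The CGS can mix exponentially slowly (Jonasson, 2017), and the sharp mixing results of Jonasson (2026) are, for the full LDA model, conditional on the shape of a free energy.

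The result closest in spirit to (1.2) is that of Ascolani and Zanella (2024). For hierarchical models with model-generated data, they bound warm-start mixing times uniformly in the number of groups. They require identifiability and a nonsingular Fisher information. In LDA the first condition fails because of label switching, and the second fails when $T$ is large relative to $V$ and $L$. Our proof needs neither, because the only quantity that must equilibrate is the predictive distribution of the next word.

Section 2 bounds the error with which the CGS estimates this predictive distribution. Section 3 turns that bound into one for the marginal likelihood. Section 4 gives the algorithm and the main theorem, Section 5 gives the lower bound for (1.1), and Section 6 discusses limitations. Theorems 1, 3 and 4 are proved in the Appendix.

# 2 The Collapsed Gibbs Sampler on Part of the Corpus: Description and Predictive Accuracy

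In this section and the next, $T=t$ is fixed. For $0\le i<N$, let $\pi_i$ be the posterior distribution of $\boldsymbol z=(z_1,\dots,z_i)$ given $w_{1:i}=(w_1,\dots,w_i)$. Let $d$ be the document containing word $i+1$, and let $A_i$ be the set of positions $j\le i$ in that document. We use the following counts:

- $n_{ds}$ is the number of $j\in A_i$ with $z_j=s$;
- $m_{\cdot sv}$ is the number of $j\le i$ with $z_j=s$ and $w_j=v$, and $m_{\cdot s\cdot}=\sum_v m_{\cdot sv}$.

By conjugacy, the probability that $z_{i+1}=s$ and $w_{i+1}=v$, given $\boldsymbol z$ and $w_{1:i}$, is

$$f_i(\boldsymbol z;s,v)=\frac{n_{ds}+\alpha}{|A_i|+t\alpha}\cdot\frac{m_{\cdot sv}+\eta}{m_{\cdot s\cdot}+V\eta}.\tag{2.1}$$

Put $f_i(\boldsymbol z;v)=\sum_s f_i(\boldsymbol z;s,v)$. The predictive distribution of the next word is $\bar f_i(v)=\sum_{\boldsymbol z}\pi_i(\boldsymbol z)f_i(\boldsymbol z;v)$.

Let $K_i$ be the following random-scan form of the CGS. A fair coin chooses one of the sets $\{1,\dots,i\}$ and $A_i$. A position $j$ is drawn uniformly from the chosen set, and $z_j$ is redrawn from its full conditional under $\pi_i$. If the chosen set is empty, nothing is done. Given a run $\boldsymbol z^{(i,0)},\dots,\boldsymbol z^{(i,M)}$ of $K_i$, we estimate $\bar f_i$ by

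$$\hat f_i(v)=\frac1M\sum_{l=1}^M f_i(\boldsymbol z^{(i,l)};v).\tag{2.2}$$

Let $e_i(M)=E\,\mathrm{KL}(\hat f_i\,\|\,\bar f_i)$ be the mean Kullback-Leibler error when $w_{1:i}$ is generated under $\Pr_t$ and $\boldsymbol z^{(i,0)}\sim\pi_i$. Note that $e_0(M)=0$.

**Theorem 1** *There exist $C<\infty$ and $\kappa\in(0,1]$, depending only on $t,V,L,\alpha,\eta$, such that whenever $L\ge n_1\ge\dots\ge n_D$,*

$$e_i(M)\le\frac Ci\Big[i^{-\kappa}+\Big(\frac iM\Big)^{\kappa}\Big]\qquad\text{for } 1\le i<N,\ M\ge i.$$

A bound of order $1/i$ would sum to $\log N$. The factor in brackets keeps the sum bounded when $M\ge N$, and this is the source of the uniformity in (1.2).

# 3 A Sequential Estimate of the Marginal Likelihood

Let $M=mN$, and let $\boldsymbol z^{(0,0)}$ be the empty vector. For $i=0,\dots,N-1$ we do the following.

1. Starting from $\boldsymbol z^{(i,0)}$, run $M$ steps of $K_i$ and form (2.2).
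2. Choose $(l,s)\in\{1,\dots,M\}\times\{1,\dots,t\}$ with probability $f_i(\boldsymbol z^{(i,l)};s,w_{i+1})\big/\big[M\hat f_i(w_{i+1})\big]$.
3. Set $\boldsymbol z^{(i+1,0)}=(\boldsymbol z^{(i,l)},s)$.

Let $\boldsymbol\zeta$ denote all the variables generated, and let $Q^{(m,t)}$ be its distribution given $\boldsymbol w$. Define

$$\boldsymbol z(\boldsymbol\zeta)=\boldsymbol z^{(N,0)},\qquad \hat m_{\boldsymbol w}(t,\boldsymbol\zeta)=\prod_{i=0}^{N-1}\hat f_i(w_{i+1}),\qquad\gamma(t,\boldsymbol\zeta)=\frac{\hat m_{\boldsymbol w}(t,\boldsymbol\zeta)}{m_{\boldsymbol w}(t)}.$$

The next lemma is the usual unbiasedness property; compare Propositions 1 and 2 of Dau and Chopin (2022).

**Lemma 1** *For $0\le i\le N$ and $\boldsymbol z\in\{1,\dots,t\}^i$,*

$$E_{Q^{(m,t)}}\Big[1\{\boldsymbol z^{(i,0)}=\boldsymbol z\}\prod_{j<i}\hat f_j(w_{j+1})\Big]={\Pr}_t(w_{1:i},\boldsymbol z).$$

**Proof** The case $i=0$ is trivial. Assume the statement for $i$. Its right side is proportional to $\pi_i$, which is invariant for $K_i$, so it also holds with $\boldsymbol z^{(i,l)}$ in place of $\boldsymbol z^{(i,0)}$. The new factor $\hat f_i(w_{i+1})$ cancels the one in the denominator in Step 2. Hence the left side for $i+1$, evaluated at $(\boldsymbol z,s)$, is

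$$\frac1M\sum_{l=1}^M{\Pr}_t(w_{1:i},\boldsymbol z)f_i(\boldsymbol z;s,w_{i+1})={\Pr}_t\big(w_{1:i+1},(\boldsymbol z,s)\big).\qquad\square$$

By the lemma, $\mathbb P_t(\boldsymbol w,\boldsymbol\zeta)=\hat m_{\boldsymbol w}(t,\boldsymbol\zeta)Q^{(m,t)}(\boldsymbol\zeta)$ is a probability distribution. Its density with respect to $\mathbb Q_t(\boldsymbol w,\boldsymbol\zeta)=m_{\boldsymbol w}(t)Q^{(m,t)}(\boldsymbol\zeta)$ is $\gamma$.

**Theorem 2** *There are finite numbers $\epsilon_m(t)$, depending only on $m,t,V,L,\alpha,\eta$, with $\epsilon_m(t)\to0$ as $m\to\infty$, such that for all $D$ and all document lengths at most $L$,*

$$\mathrm{KL}(\mathbb P_t\,\|\,\mathbb Q_t)=\sum_{i=1}^{N-1}e_i(mN)\le\epsilon_m(t).\tag{3.1}$$

The equality is an instance of the chain rule. It is an average-case counterpart of the asymptotic variance formula in Theorem 2 of Dau and Chopin (2022). Assessing a sequential sampler through a divergence on model-generated data is an idea of Grosse et al. (2015).

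**Proof of Theorem 2** We can generate $\mathbb P_t$ by running the algorithm and drawing $w_{i+1}$ from $\hat f_i$ between Steps 1 and 2. By Lemma 1, under $\mathbb P_t$ the pair $(w_{1:i},\boldsymbol z^{(i,0)})$ has the distribution that the model gives to $(w_{1:i},z_{1:i})$. Thus stage $i$ is exactly the experiment that defines $e_i(M)$. Now

$$\log\gamma=\sum_{i=0}^{N-1}\log\frac{\hat f_i(w_{i+1})}{\bar f_i(w_{i+1})}.$$

Given everything generated before $w_{i+1}$, term $i$ has mean $\mathrm{KL}(\hat f_i\|\bar f_i)$. This proves the equality.

Fix an integer $I\ge1$. By Theorem 1, the terms with $i>I$ sum to at most $(C/\kappa)(I^{-\kappa}+m^{-\kappa})$. For $i\le I$ there are only finitely many possibilities for the words and the document boundaries. In each case $K_i$ is irreducible on a finite set and $\bar f_i$ is positive. So $e_i(M)$ is bounded and tends to $0$ as $M\to\infty$, uniformly over these cases. Since $M\ge m$, the result follows on letting $m\to\infty$ and then $I\to\infty$. $\square$

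# 4 A Pseudo-Marginal Metropolis-Hastings Algorithm Based on the Sequential Estimate

## 4.1 Description of the Algorithm

Let $q_T$ be a Markov transition function on $\mathcal T$. One iteration from $(t,\boldsymbol\zeta)$ is as follows.

1. Generate $t'\sim q_T(t,\cdot)$ and then $\boldsymbol\zeta'\sim Q^{(m,t')}$.
2. Move to $(t',\boldsymbol\zeta')$ with probability
$$\min\Big\{1,\ \frac{\nu_T(t')\,\hat m_{\boldsymbol w}(t',\boldsymbol\zeta')\,q_T(t',t)}{\nu_T(t)\,\hat m_{\boldsymbol w}(t,\boldsymbol\zeta)\,q_T(t,t')}\Big\},$$
and otherwise keep $(t,\boldsymbol\zeta)$.

After $n$ iterations we report $T_n$, the labels $\boldsymbol z(\boldsymbol\zeta_n)$, and a draw of $(\boldsymbol\beta,\boldsymbol\theta)$ from their Dirichlet conditional distributions given these and $\boldsymbol w$. The distribution of this output is $\mu^{m,n}$. Define

$$\nu^{(m)}(t,\boldsymbol\zeta)=\nu_{T\mid\boldsymbol w}(t)\,Q^{(m,t)}(\boldsymbol\zeta),\qquad\tilde\nu^{(m)}(t,\boldsymbol\zeta)=\gamma(t,\boldsymbol\zeta)\,\nu^{(m)}(t,\boldsymbol\zeta).$$

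The algorithm is a Metropolis-Hastings chain with invariant distribution $\tilde\nu^{(m)}$. By Lemma 1, under $\tilde\nu^{(m)}$ the pair $(t,\boldsymbol z(\boldsymbol\zeta))$ has exactly its posterior distribution. Consequently

$$\big\|\mu^{m,n}-\nu_{\vartheta\mid\boldsymbol w}\big\|\le d_{m,n}:=\big\|\mathrm{Law}(T_n,\boldsymbol\zeta_n\mid\boldsymbol w)-\tilde\nu^{(m)}\big\|.\tag{4.1}$$

## 4.2 Ergodicity, Uniformly in the Size of the Corpus

Let $r(t,t')$ be the ratio in Step 2 computed with the true marginal likelihoods, and let $K_T(t,t')=q_T(t,t')\min\{1,r(t,t')\}$. We will use two conditions.

- B1 There are $n_0\ge1$, $\delta_0>0$ and a distribution $\varrho$ on $\mathcal T$ with $K_T^{n_0}(t,\cdot)\ge\delta_0\varrho(\cdot)$ for all $t$.
- B2 There is a $\delta\in(0,1]$, not depending on the corpus, with $\delta\nu_T(t')\le q_T(t,t')\le\nu_T(t')/\delta$ for all $t,t'$.

Condition B1 is the minorization assumed by Chen and Doss. Condition B2 involves only choices made by the user. It holds if we propose from the prior and, when $\mathcal T$ is finite, for every fixed $q_T$ with positive entries.

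We say that the chain has a *fresh start* if $T_0$ is a fixed point of $\mathcal T$ or a draw from $\nu_T$, and $\boldsymbol\zeta_0\sim Q^{(m,T_0)}$. Below, $\sup^*$ denotes the supremum over all $D\ge1$ and all document lengths at most $L$, and $E$ is the expectation over $\boldsymbol w$ generated by the model.

**Theorem 3** *Let $V,L,\alpha,\eta$ and $\nu_T$ be arbitrary. Then:*

1. *For any corpus for which B1 holds, any $m\ge1$ and any initial state,*
$$d_{m,n}\le\big(1-\delta_0b_0^{2n_0}\big)^{\lfloor n/n_0\rfloor},\qquad\text{where } b_0=\Big(\frac{\eta}{N+V\eta}\Big)^N.$$

2. $\sup^*E\,\|\tilde\nu^{(m)}-\nu^{(m)}\|\to0$ *as $m\to\infty$.*

3. *Under B2, with a fresh start, $\sup_{m\ge1}\sup^*E\,d_{m,n}\to0$ as $n\to\infty$. In particular, (1.2) holds.*

4. *If, in addition to the conditions of Part 3, $\mathcal T$ is finite, there are $C<\infty$, $\rho<1$ and a sequence $\epsilon'_m\to0$ such that*
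$${\sup}^*E\,d_{m,n}\le\min\Big\{\frac C{\log n},\ \rho^n+\epsilon'_m\Big\}\qquad\text{for all }m\ge1,\ n\ge2.$$

Every corpus has positive probability, so Part 2 also gives convergence for each fixed corpus. Parts 1 and 2, together with (4.1), therefore give all four conclusions of Theorem 3 of Chen and Doss (2019) for the present algorithm. Part 1 is a standard bounded-weight argument, as in Theorem 8 of Andrieu and Roberts (2009).

The improvement lies in Parts 2–4. Given $\epsilon>0$, we may take $m=1$ and a number of iterations $n$ that does not depend on $D$. The mean total variation error is then at most $\epsilon$, and the number of single-word updates is at most $(n+1)N^2$.

# 5 Performance of the Original Algorithm on Large Corpora

One might hope to prove (1.2) with the estimate (1.1), perhaps after multiplying $m$ by a power of $N$. Theorem 4 rules this out. In its statement, $\check\mu_T^{m,n}$ is the distribution of $T_n$ for the algorithm based on (1.1). The sweeps visit the words in order, and the starting point $\boldsymbol z_0$ of each inner loop may be chosen in any way.

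**Theorem 4** *Suppose that $\mathcal T$ is finite and contains some $t_*\ge2$, and that all documents have length $L\ge2$. There exist $c>0$ and a nonempty open set $O$ of topic matrices with $t_*$ rows with the following property. If the documents are generated from any $\boldsymbol\beta_*\in O$, then almost surely, for all large $D$:*

1. *For every $t\ge2$ in $\mathcal T$ and every $m\le e^{cD}$, we have $\check m_{\boldsymbol w}(t)\le e^{-cD}m_{\boldsymbol w}(t)$ with probability at least $1-2e^{-cD}$.*

2. *If $1\in\mathcal T$, B2 holds and the start is fresh, then uniformly over $mn\le e^{cD}$,*
$$\big\|\check\mu_T^{m,n}-\nu_{T\mid\boldsymbol w}\big\|\ge1-(1-\delta\nu_T(1))^n-o(1).$$
*If $T_0=1$, the distance is $1-o(1)$ for every $q_T$.*

The set $O$ has positive prior probability. Hence, in the setting of Part 2, the mean error of the original algorithm stays bounded away from zero until $mn$ is exponentially large. The cause is the dependence of each sweep on the previous one within every document, and the proof makes no use of slow mixing.

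# 6 Discussion

Theorems 3 and 4 separate the two inner loops, with the same prior, proposal and error criterion: one has quadratic cost and the other has exponential cost. For fixed $t$, $V$ and $L$, one could also compute $m_{\boldsymbol w}(t)$ by a recursion over tables of counts, at cost $N^{O(tV)}$. The exponent in Theorem 3 is 2 whatever the values of $t$, $V$ and $L$.

The uniform statements have three limitations. They are averages over corpora generated by the model, and they do not cover misspecification. Their constants depend on $V,L,\alpha,\eta$ and $\nu_T$, and we do not claim that this dependence is polynomial. Finally, B2 excludes the nearest-neighbor proposal used in the experiments of Chen and Doss. Such a chain may have to pass through values of $T$ of negligible posterior probability, where Theorem 2 gives no control.

# Appendix

**Proof of Theorem 1**

Here $C<\infty$ and $c\in(0,1]$ depend only on $t,V,L,\alpha,\eta$ and may change from line to line. We identify $\boldsymbol\beta$ with the first $V-1$ entries of each row, so that it ranges over a bounded open convex set $\Omega$. We write $\nu_{\boldsymbol\beta}$ for its prior density and $\beta_{\min}$ for the smallest of all $tV$ entries.

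For a nonconstant polynomial $h$, the set $\{\boldsymbol\beta\in\Omega:|h|\le\epsilon\}$ has Lebesgue measure $O(\epsilon^{1/\deg h})$ (Carbery and Wright, 2001). Some power greater than 1 of $\nu_{\boldsymbol\beta}$ is integrable. So by Hölder's inequality, for each nonzero polynomial $h$ there are $C_h,c_h>0$ with

$${\Pr}_t\big(|h(\boldsymbol\beta)|\le\epsilon\big)\le C_h\,\epsilon^{c_h}\qquad\text{for all }\epsilon>0.\tag{A.1}$$

The first $i$ words consist of $k$ complete documents, denoted by $y$, followed by a string $u$ of length $|A_i|$. If $k=0$, then $i<L$ and $e_i(M)\le\log((L+V\eta)/\eta)$, which suffices. So assume $k\ge1$, in which case $k\le i\le2kL$. With $\lambda=\min\{i,M/i\}$, it is enough to show that

$$e_i(M)\le C\lambda^{-c}/k.\tag{A.2}$$

For a string $x$ of length $|x|\le L$, let $p_{\boldsymbol\beta}(x)$ be the probability, given $\boldsymbol\beta$, that a document begins with $x$. This is a polynomial in $\boldsymbol\beta$, and it is at least $\beta_{\min}^L$. Let $\phi_j$ be the fraction of the documents in $y$ that have length $j$. If $\phi_{|x|}>0$, let $\hat p(x)$ be the relative frequency of $x$ among the documents of its length. Let $j_0$ be a most frequent length, and let $X_0$ be the set of strings of that length. Then $\phi_{j_0}\ge1/L$. Also $j_0\ge|u|+1$, because the documents are sorted by length.

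Let $\Pi$ be the posterior distribution of $(\boldsymbol\beta,\boldsymbol z)$ given $(y,u)$. An expectation without a subscript is taken under $\Pr_t$, so that $E\,E_\Pi=E$.

*Step 1: A seminorm.* For a function $F(\boldsymbol\beta,\boldsymbol z)$, let $\sigma(F)$ be the standard deviation of the average of $E_\Pi(F\mid\boldsymbol z)$ over $M$ steps of the stationary chain $K_i$, with the words held fixed. This is a seminorm that vanishes on constants. We claim that:

- (a) $\sigma(F)^2\le\mathrm{Var}_\Pi F$.
- (b) If $E_\Pi(F\mid\boldsymbol\beta)=0$, then $\sigma(F)^2\le C(k/M)E_\Pi F^2$.
- (c) If, moreover, $F$ depends on $\boldsymbol z$ only through the labels in $A_i$, then $\sigma(F)^2\le(C/M)E_\Pi F^2$.

Statement (a) follows from Jensen's inequality. For the others, let $h$ be a function of $\boldsymbol z$ and put $V_j(h)=E_\Pi\mathrm{Var}_\Pi(h\mid\boldsymbol z_{-j})$. The Dirichlet form of $K_i$ is

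$$\mathcal E(h)=\langle h,(I-K_i)h\rangle=\frac1{2i}\sum_{j\le i}V_j(h)+\frac1{2|A_i|}\sum_{j\in A_i}V_j(h),$$

where the last term is absent if $A_i$ is empty. As in Kipnis and Varadhan (1986),

$$\mathrm{Cov}_\Pi(F,h)^2\le B\,\mathcal E(h)\ \text{ for all }h\quad\Longrightarrow\quad\sigma(F)^2\le2B/M.\tag{A.3}$$

Indeed, let $f=E_\Pi(F\mid\boldsymbol z)-E_\Pi F$ and $h=(I-K_i)^{-1}f$. The operator $K_i$ is an average of orthogonal projections, so the autocovariances of $f$ are nonnegative and $\sigma(F)^2\le2\langle f,h\rangle/M$. The hypothesis gives $\langle f,h\rangle^2\le B\langle f,h\rangle$, and (A.3) follows.

Given $\boldsymbol\beta$, the labels of different documents are independent under $\Pi$. If $A$ is the set of positions $j\le i$ of one document, the law of $\boldsymbol z_A$ is proportional to $\Pr_t(\boldsymbol z_A)\prod_{j\in A}\beta_{z_jw_j}$. It therefore has a density between $1/C$ and $C$ with respect to a product measure, uniformly in $\boldsymbol\beta$. Apply the Efron-Stein inequality to that product measure. Changing the measure by such a density changes variances and mean conditional variances by bounded factors, since both are minimal mean squared errors. Hence

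$$E_\Pi\mathrm{Var}_\Pi(h\mid\boldsymbol\beta,\boldsymbol z_{-A})\le C\sum_{j\in A}E_\Pi\mathrm{Var}_\Pi(h\mid\boldsymbol\beta,\boldsymbol z_{-j})\le C\sum_{j\in A}V_j(h).$$

For $A=A_i$ the right side is at most $C\mathcal E(h)$. A second use of the Efron-Stein inequality, now across documents, gives $E_\Pi\mathrm{Var}_\Pi(h\mid\boldsymbol\beta)\le Ck\,\mathcal E(h)$. In case (b), $F$ is orthogonal to $E_\Pi(h\mid\boldsymbol\beta)$. In case (c), it is orthogonal to $E_\Pi(h\mid\boldsymbol\beta,\boldsymbol z_{-A_i})$. Both statements now follow from the Cauchy-Schwarz inequality and (A.3).

*Step 2: Geometry of the model.* Let $\mathcal J\subseteq\{1,\dots,L\}$ be nonempty, let $X$ be the set of strings with length in $\mathcal J$, and regard $p_{\boldsymbol\beta}$ as a vector in $\mathbb R^X$. There are finitely many choices of $\mathcal J$, so the constants below can be taken to be the same for all of them.

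Let $r$ be the maximal rank of the Jacobian of $\boldsymbol\beta\mapsto p_{\boldsymbol\beta}$; we have $1\le r<|X|$. Select $r$ rows and $r$ columns whose minor $\Delta_0(\boldsymbol\beta)$ is not identically zero. Let $J$ be the $|X|\times r$ matrix of selected columns.

By the Jacobian criterion, real polynomials are algebraically independent if and only if their gradients are linearly independent at some point. So the $r$ selected coordinates of $p_{\boldsymbol\beta}$ are algebraically independent. For each other $x\in X$ there is a nonzero polynomial $g_x$, in the selected coordinates and coordinate $x$, with $g_x(p_{\boldsymbol\beta})\equiv0$. Choose $g_x$ of least degree in coordinate $x$. That degree is positive and, by minimality, $\partial g_x/\partial p(x)$ does not vanish identically along $p_{\boldsymbol\beta}$.

Let $G(p)$ be the $(|X|-r)\times|X|$ Jacobian of $(g_x)$. Its unselected columns form a diagonal matrix with these derivatives on the diagonal. Therefore

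$$\Delta(\boldsymbol\beta)=\Delta_0(\boldsymbol\beta)\,\det\big(G(p_{\boldsymbol\beta})G(p_{\boldsymbol\beta})^{\top}\big)\prod_{s,v}\beta_{sv}$$

is a nonzero polynomial. We have $GJ=0$ along the model. Where $\Delta\ne0$, a count of dimensions shows that the columns of $J$ span $\ker G(p_{\boldsymbol\beta})$.

Suppose now that $0<\epsilon\le1$ and $\phi_j\ge\epsilon$ for all $j\in\mathcal J$. Let $\Omega_\epsilon=\{\boldsymbol\beta\in\Omega:|\Delta|\ge\epsilon\}$, which is compact. Put

$$W(p)=\mathrm{diag}\Big(\frac{p(x)}{\phi_{|x|}}\Big),\qquad\Lambda(p)=I-WG^\top(GWG^\top)^{-1}G,\qquad\Gamma(\boldsymbol\beta)=J(J^\top W^{-1}J)^{-1}.$$

At $p=p_{\boldsymbol\beta}$, the matrix $\Lambda$ is the projection onto $\ker G$ that is orthogonal for the inner product defined by $W^{-1}$. Hence $\Lambda=\Gamma J^\top W^{-1}$.

On $\Omega_\epsilon$, each of the three factors of $\Delta$ is at least $\epsilon/C$ in absolute value. So $\beta_{\min}\ge\epsilon/C$, the eigenvalues of $W$ lie in $[\epsilon^L/C,1/\epsilon]$, and those of $GG^\top$ and $J^\top J$ lie in $[\epsilon^2/C,C]$. It follows that there is a constant $a\ge1$ such that, for $\boldsymbol\beta,\boldsymbol\beta'\in\Omega_\epsilon$ and $p=p_{\boldsymbol\beta}$, $p'=p_{\boldsymbol\beta'}$,

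$$\begin{gathered}|\Gamma|+|\partial\Gamma/\partial\boldsymbol\beta|\le C\epsilon^{-a},\qquad|\Lambda(p)-\Lambda(p')|\le C\epsilon^{-a}|p-p'|,\\ |(I-\Lambda(p))(p-p')|\le C\epsilon^{-a}|p-p'|^2.\end{gathered}\tag{A.4}$$

The second bound uses the identity $B_1^{-1}-B_2^{-1}=B_1^{-1}(B_2-B_1)B_2^{-1}$. The third uses $|G(p)(p-p')|\le C|p-p'|^2$, which follows from Taylor's theorem because $g_x(p)=g_x(p')=0$. Note that $\boldsymbol\beta$ and $\boldsymbol\beta'$ need not be close to each other.

*Step 3: Document probabilities.* We will show that

$$E\,\sigma\big(p_{\boldsymbol\beta}(x)\big)^2\le C\lambda^{-c}/k\qquad\text{for }x\in X_0.\tag{A.5}$$

Put $a_1=2a+L+3$. As $\epsilon$ runs through the numbers $\lambda^{-a_1^{-l}}$, $l=1,\dots,L+1$, the open intervals $(\epsilon^{a_1},\epsilon)$ are disjoint. Fix one of these $\epsilon$ whose interval contains none of $\phi_1,\dots,\phi_L$. Then

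$$\epsilon\le\lambda^{-c},\qquad k/M\le\epsilon^{a_1},\qquad1/k\le2L\epsilon^{a_1}.\tag{A.6}$$

If $\epsilon>1/L$, then $\lambda$ is bounded, and (A.5) follows from (a) and $E(p_{\boldsymbol\beta}(x)-\hat p(x))^2\le L/k$. So assume $\epsilon\le1/L$, and apply Step 2 with $\mathcal J=\{j:\phi_j\ge\epsilon\}$. This set contains $j_0$, and $\phi_j\le\epsilon^{a_1}$ for $j\notin\mathcal J$.

Let $\nabla$ be the gradient in the $r$ selected coordinates of $\boldsymbol\beta$. The documents of $y$ with length in $\mathcal J$ have total score $kS$, where $S=J^\top W^{-1}(\hat p-p_{\boldsymbol\beta})$; here we used $\sum_{|x'|=j}\nabla p_{\boldsymbol\beta}(x')=0$. Let $S'$ be the score of the remaining documents together with $u$. Under $\Pr_t$, given $\boldsymbol\beta$, it is a sum of at most $Ck\epsilon^{a_1}$ independent centered terms, each bounded by $C/\beta_{\min}$. The complete-data score $S_c=\sum_{j\le i}\nabla\log\beta_{z_jw_j}$ satisfies Fisher's identity $E_\Pi(S_c\mid\boldsymbol\beta)=kS+S'$.

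Fix a smooth $\chi_0\colon\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$, and let $\chi=\chi_0(\Delta/\epsilon)$. Let $b(\boldsymbol\beta)$ be $\chi$ times row $x$ of $\Gamma$. This is a smooth vector field supported in $\Omega_\epsilon$, and $|\mathrm{div}\,b|+|b|/\beta_{\min}\le C\epsilon^{-a-1}$. Put

$$U=b\cdot S=\chi\,\big[\Lambda(p_{\boldsymbol\beta})(\hat p-p_{\boldsymbol\beta})\big](x).$$

Then $kU=F_1-F_2-F_3$, where

$$\begin{aligned}F_1&=\mathrm{div}\,b+b\cdot(\nabla\log\nu_{\boldsymbol\beta}+S_c),\\ F_2&=b\cdot\big(S_c-E_\Pi(S_c\mid\boldsymbol\beta)\big),\\ F_3&=\mathrm{div}\,b+b\cdot(\nabla\log\nu_{\boldsymbol\beta}+S').\end{aligned}$$

The vector $\nabla\log\nu_{\boldsymbol\beta}+S_c$ is the gradient of the log density of $\boldsymbol\beta$ given $\boldsymbol z$ under $\Pi$. Integration by parts gives $E_\Pi(F_1\mid\boldsymbol z)=0$, so $\sigma(F_1)=0$. Conditional independence of the documents gives $E_\Pi F_2^2\le Ck\epsilon^{-2a-2}$. By (b) and (A.6), $\sigma(F_2)^2\le Ck\epsilon^{a_1-2a-2}$. Since $|\nabla\log\nu_{\boldsymbol\beta}|\le C/\beta_{\min}$, (a) and (A.6) give $E\sigma(F_3)^2\le EF_3^2\le Ck\epsilon^{a_1-2a-2}$. Thus

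$$E\,\sigma(U)^2\le C\epsilon/k.\tag{A.7}$$

Next consider $\Psi(\boldsymbol\beta)=p_{\boldsymbol\beta}(x)+U(\boldsymbol\beta)$, which is a one-step estimator in the sense of Le Cam. We show that it is nearly constant under $\Pi$. Let $\boldsymbol\beta,\boldsymbol\beta'$ be independent draws from $\Pi$, so that $2E\,\mathrm{Var}_\Pi\Psi=E(\Psi(\boldsymbol\beta)-\Psi(\boldsymbol\beta'))^2$. Each of them, jointly with the words, has the distribution given by the model.

If both lie in $\Omega_{2\epsilon}$, then $\Psi(\boldsymbol\beta)-\Psi(\boldsymbol\beta')$ is coordinate $x$ of

$$(I-\Lambda(p))(p-p')+(\Lambda(p)-\Lambda(p'))(\hat p-p').$$

By (A.4), its size is at most $C\epsilon^{-a}(|\hat p-p|^2+|\hat p-p'|^2)$. Since $E|\hat p-p|^4\le C/(k\epsilon)^2$, this event contributes at most $C\epsilon^{-2a-2}/k^2\le C\epsilon/k$.

For the complementary event, let $\xi^2=(\hat p-p)^\top W^{-1}(\hat p-p)$. Because $\Lambda$ is an orthogonal projection and $W_{xx}\le L$, we have $U^2\le L\chi^2\xi^2$. A binomial variable with mean $\mu$ has fourth central moment at most $3\mu^2+\mu$. Hence on $\Omega_\epsilon$,

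$$E(\xi^4\mid\boldsymbol\beta)\le C(k^{-2}+k^{-3}\epsilon^{-L-1})\le Ck^{-2}.$$

So $E(\Psi-\hat p(x))^4\le Ck^{-2}$. By the Cauchy-Schwarz inequality and (A.1), the complementary event contributes at most $Ck^{-1}\Pr_t(|\Delta|<2\epsilon)^{1/2}\le C\epsilon^c/k$.

By (a), therefore, $E\sigma(\Psi)^2\le C\epsilon^c/k$. Together with (A.6) and (A.7), this proves (A.5).

*Step 4: The predictive distribution.* From now on $p=p_{\boldsymbol\beta}$ and $\hat p$ are regarded as distributions on $X_0$, and $\bar p=E(p\mid y)$. Let $uv$ be the string $u$ followed by the word $v$. Since $j_0\ge|u|+1$, both $p(u)$ and $p(uv)$ are sums of coordinates of $p$. Put

$$R_v=\sum_s\frac{n_{ds}+\alpha}{|A_i|+t\alpha}\,\beta_{sv},\qquad\bar R_v=E_\Pi(R_v\mid\boldsymbol\beta)=\frac{p(uv)}{p(u)},\qquad q_v=\bar f_i(v)=\frac{\bar p(uv)}{\bar p(u)}.$$

We have $E_\Pi(R_v\mid\boldsymbol z)=f_i(\boldsymbol z;v)$ and $E_\Pi R_v^2\le q_v$. Bounding the Kullback-Leibler divergence by the chi-squared divergence, and applying (c) to $R_v-\bar R_v$, we obtain

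$$e_i(M)\le\sum_vE\,\frac{\sigma(R_v)^2}{q_v}\le\frac CM+2\sum_vE\,\frac{\sigma(\bar R_v)^2}{q_v}.\tag{A.8}$$

Let $H^2=\sum_{x\in X_0}(\sqrt{p(x)}-\sqrt{\bar p(x)})^2$. We claim that $EH^8\le Ck^{-4}$. A binomial variable $Z$ with mean $\mu$ satisfies $E(\sqrt Z-\sqrt\mu)^8\le C$: for $\mu\ge1$ use $E(Z-\mu)^8\le C\mu^4$, and for $\mu<1$ use $EZ^4\le C$. This gives the stated bound for the Hellinger distance between $p$ and $\hat p$. Convexity of the squared distance and Jensen's inequality give it for $\bar p$ and $\hat p$, and the triangle inequality proves the claim.

For $\tau\in(0,1]$, let $\mathcal B=\{\min_{x\in X_0}\bar p(x)<\tau\}$. By Markov's inequality given $y$, and (A.1),

$${\Pr}_t(\mathcal B)\le2\,{\Pr}_t\big(\min_xp(x)\le2\tau\big)\le C\tau^c.$$

Outside $\mathcal B$ we have $q_v\ge\tau$ and $\bar p(u)\ge\tau$. Consider the identity

$$\bar R_v-q_v=\frac{(p-\bar p)(uv)-q_v\,(p-\bar p)(u)}{\bar p(u)}-(\bar R_v-q_v)\frac{(p-\bar p)(u)}{\bar p(u)}.$$

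Since $|\bar R_v-q_v|\le1$, it shows that $|\bar R_v-q_v|\le CH/\tau$. Its last term is therefore at most $CH^2/\tau^2$ in size. Applying (A.5) to the first term on the right and (a) to the last, we get

$$E\Big[1_{\mathcal B^c}\frac{\sigma(\bar R_v)^2}{q_v}\Big]\le\frac{C\lambda^{-c}}{\tau^3k}+\frac C{\tau^5k^2}.\tag{A.9}$$

To deal with $\mathcal B$, let $Z_v$ be the number of documents in $y$ that begin with $v$, and let $\beta_{\cdot v}=\sum_s\beta_{sv}$. By (2.1), $q_v\ge(1+Z_v)/(Ck)$. Also $\bar R_v\le\beta_{\cdot v}$. With $Y=1+k\beta_{\cdot v}/(1+Z_v)$, it follows that

$$(\bar R_v-q_v)^2/q_v\le CY\big(\bar R_v^{1/2}-q_v^{1/2}\big)^2.$$

Given $\boldsymbol\beta$, the variable $Z_v$ is binomial with mean $\mu=k\beta_{\cdot v}/t$. The conditional mean of $1/[(Z_v+1)\cdots(Z_v+4)]$ is at most $\mu^{-4}$, and so $EY^4\le C$. Moreover,

$$\sqrt{p(u)}\,\big|\bar R_v^{1/2}-q_v^{1/2}\big|\le\big|\sqrt{p(uv)}-\sqrt{\bar p(uv)}\big|+\big|\sqrt{p(u)}-\sqrt{\bar p(u)}\big|\le2H.$$

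Given $(\boldsymbol\beta,y)$, the string $u$ has probability $p(u)$, while $\mathcal B$, $Y$ and $H$ do not depend on $u$. Using (a), summing over $u$, and applying Hölder's inequality with exponents $2,4,4$, we get

$$E\Big[1_{\mathcal B}\frac{\sigma(\bar R_v)^2}{q_v}\Big]\le C\,E[1_{\mathcal B}YH^2]\le\frac{C\tau^c}k.\tag{A.10}$$

Finally, $1/M\le1/(k\lambda)$ and $1/k\le2L/\lambda$. Take $\tau=\lambda^{-c/6}$, with $c$ as in (A.9). Then (A.8)–(A.10) give (A.2). $\square$

**Proof of Theorem 3**

*Proof of Part 1* By (2.1), both $\hat m_{\boldsymbol w}$ and $m_{\boldsymbol w}(t)$ lie in $[b_0,1]$, so $b_0\le\gamma\le1/b_0$. The acceptance ratio is therefore at least $b_0^2r(t,t')$. Hence the probability of moving from $(t,\boldsymbol\zeta)$ to $(t',\boldsymbol\zeta')$ is at least $b_0^2K_T(t,t')Q^{(m,t')}(\boldsymbol\zeta')$. By B1, the $n_0$-step probability is at least $\delta_0b_0^{2n_0}\varrho(t')Q^{(m,t')}(\boldsymbol\zeta')$. This is Doeblin's condition, and it gives the stated bound.

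*Proof of Part 2* By Bayes' formula, Pinsker's inequality and Theorem 2,

$$E\,\|\tilde\nu^{(m)}-\nu^{(m)}\|=\sum_t\nu_T(t)\,\|\mathbb P_t-\mathbb Q_t\|\le\sum_t\nu_T(t)\min\big\{1,\sqrt{\epsilon_m(t)/2}\big\}.$$

The right side does not depend on $D$ or on the lengths, and it tends to $0$ by dominated convergence.

*Proof of Part 3* Fix the corpus. Let $R(t,\boldsymbol\zeta)=\nu_T(t)Q^{(m,t)}(\boldsymbol\zeta)$, and let $\omega=\tilde\nu^{(m)}/R$. Note that $\omega\le\gamma/\nu_T(t)$. By B2, every proposal distribution is at most $R/\delta$. After decreasing $\delta$ if necessary, the same is true of the initial distribution. Also by B2, the probability of moving from a state $x$ to a state $x'$ is at least $\delta R(x')\min\{1,\omega(x')/\omega(x)\}$. If $\omega(x)$ and $\omega(x')$ are both at most $B$, this is at least $(\delta/B)\tilde\nu^{(m)}(x')$.

We claim that for all $B\ge1$ and all integers $1\le j\le n$,

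$$d_{m,n}\le\Big(1-\frac\delta{2B}\Big)^j+2\,\tilde\nu^{(m)}(\omega>B)+\frac{2j+1}\delta\,R(\omega>B).\tag{A.11}$$

We may assume that $\tilde\nu^{(m)}(\omega>B)\le1/2$. Couple the chain with a stationary copy so that, whenever both are in $\{\omega\le B\}$, they coalesce at the next step with probability at least $\delta/(2B)$. A chain can be outside this set only if it started outside or proposed a point outside. The probability that this happens to either chain by time $j$ is at most the sum of the last two terms of (A.11). Since $d_{m,n}\le d_{m,j}$, the claim follows.

For $s\ge1$, let $\tau(s)=\tilde\nu^{(m)}(\omega>e^s)$. By Fubini's theorem, $\int_s^{2s}e^{s'}R(\omega>e^{s'})\,ds'\le\tau(s)$. So there is a $B\in[e^s,e^{2s}]$ with $B\,R(\omega>B)\le\tau(s)/s$. Take $j=\lceil2Bs/\delta\rceil$. Then $j\le3e^{3s}/\delta$ and $2j+1\le7Bs/\delta$, and (A.11) gives

$$d_{m,n}\le e^{-s}+9\tau(s)/\delta^2\qquad\text{for }n\ge3e^{3s}/\delta.\tag{A.12}$$

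The negative part of $\log\gamma$ has mean at most $1$ under $\mathbb P_t$, because $\gamma\log(1/\gamma)\le1$. By Theorem 2, its positive part has mean at most $\epsilon_m(t)+1$. Markov's inequality now gives

$$E\,\tau(s)=\sum_t\nu_T(t)\,\mathbb P_t(\omega>e^s)\le\sum_t\nu_T(t)\min\Big\{1,\ \frac{\sup_m\epsilon_m(t)+1-\log\nu_T(t)}s\Big\}.\tag{A.13}$$

The right side does not depend on $m$, $D$ or the lengths, and it tends to $0$ as $s\to\infty$. Taking $s=\frac13\log(\delta n/3)$ in (A.12) proves Part 3.

*Proof of Part 4* When $\mathcal T$ is finite, the right side of (A.13) is at most $C/s$. This gives the bound $C/\log n$, after enlarging $C$ to cover small $n$.

For the other bound, let $B=2/\min_t\nu_T(t)$ and $\rho=1-\delta/(2B)$. If $\omega>B$ then $\gamma>2$, and therefore

$$R(\omega>B)\le\tilde\nu^{(m)}(\omega>B)\le\tilde\nu^{(m)}(\gamma>2)\le2\,\|\tilde\nu^{(m)}-\nu^{(m)}\|.$$

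Let $a_m\to0$ be a positive sequence that bounds the supremum in Part 2, and let $j_m=\lceil a_m^{-1/2}\rceil$. Using (A.11) with $j=\min\{n,j_m\}$, we get $E\,d_{m,n}\le\rho^n+\rho^{j_m}+Cj_ma_m$. The sum of the last two terms is the required $\epsilon'_m$. $\square$

**Proof of Theorem 4**

Let $\hat p$ be the empirical distribution of the $D$ documents, let $p_{\boldsymbol\beta}$ be the distribution of a document given $\boldsymbol\beta$, and let $\upsilon$ be the uniform distribution on strings of length $L$. For each word $v$,

$$p_{\boldsymbol\beta}(vv)-p_{\boldsymbol\beta}(v)^2=\mathrm{Var}\Big(\sum_s\theta_s\beta_{sv}\Big).$$

So the words are independent under $p_{\boldsymbol\beta}$ only if all rows of $\boldsymbol\beta$ are equal. In particular, $p_{\boldsymbol\beta}=\upsilon$ only if all entries of $\boldsymbol\beta$ equal $1/V$. Writing $\mathrm{Ent}$ for entropy, Pinsker's inequality gives

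$$D^{-1}\log\Pr(\boldsymbol w\mid\boldsymbol\beta)\le-\mathrm{Ent}(\hat p)-2\|\hat p-p_{\boldsymbol\beta}\|^2.\tag{A.14}$$

We first consider any corpus for which $\hat p$ lies in a small open neighborhood $\mathcal U$ of $\upsilon$. We take $\mathcal U$ small enough that at least $D/(2V)$ documents end with two equal words. Fix $t\ge2$ in $\mathcal T$ and a state $\boldsymbol z$. We compare $g_t(\boldsymbol z,\cdot)$ with the prior distribution $\nu_{\boldsymbol z}$ of the labels given $T=t$.

Consider a document that ends with two equal words, and let $s$ be the label that $\boldsymbol z$ gives to the last one. Condition on all the new labels that precede these two positions. Under $g_t(\boldsymbol z,\cdot)$, the law $\mu$ of the two new labels satisfies

$$\mu(s,s)=\Big(\sum_{s'}\mu(s,s')\Big)^2.\tag{A.15}$$

This is because, if the first update produces $s$, the second update sees exactly the same counts as the first did.

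Under $\nu_{\boldsymbol z}$, suppose that $s$ occurs $h$ times among the first $L-2$ labels of the document. The two successive probabilities of $s$ are then $(h+\alpha)/(L-2+t\alpha)$ and the strictly larger $(h+1+\alpha)/(L-1+t\alpha)$. So none of the finitely many conditional laws that arise under $\nu_{\boldsymbol z}$ belongs to the compact set defined by (A.15). The Hellinger affinity of the two conditional laws is therefore bounded away from $1$.

Every other conditional affinity is at most $1$. Summing out the labels from last to first, we find a $c_1>0$, not depending on $\boldsymbol z$ or $t$, with

$$\sum_{\boldsymbol z'}\sqrt{g_t(\boldsymbol z,\boldsymbol z')\,\nu_{\boldsymbol z}(\boldsymbol z')}\le e^{-2c_1D}.$$

Let $A=\{\boldsymbol z':g_t(\boldsymbol z,\boldsymbol z')\ge\nu_{\boldsymbol z}(\boldsymbol z')\}$. Then $\nu_{\boldsymbol z}(A)$ and $g_t(\boldsymbol z,A^c)$ are both at most $e^{-2c_1D}$.

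Next we bound

$$\sum_{\boldsymbol z'\in A}{\Pr}_t(\boldsymbol w,\boldsymbol z')=\int\sum_{\boldsymbol z'\in A}\nu_{\boldsymbol z}(\boldsymbol z')\prod_{j=1}^N\beta_{z'_jw_j}\ \nu_{\boldsymbol\beta}(\boldsymbol\beta)\,d\boldsymbol\beta.\tag{A.16}$$

The matrices whose entries are all less than $e^{c_1/L}/V$ contribute at most $V^{-N}e^{-c_1D}$. The remaining matrices form a compact set, on which $p_{\boldsymbol\beta}$ is bounded away from $\upsilon$. After shrinking $\mathcal U$, (A.14) shows that they contribute at most $V^{-N}e^{-c_2D}$, for some $c_2\in(0,c_1]$.

Let $m_*=\min_{t'\in\mathcal T}m_{\boldsymbol w}(t')$. Restricting the integral that defines $m_{\boldsymbol w}(t')$ to matrices with all entries at least $e^{-c_2/(2L)}/V$, we get $m_*\ge V^{-N}e^{-c_2D/2}/C$. Put $c=c_2/10$. For large $D$, (A.16) is then at most $e^{-4cD}m_*$.

Now (A.16) is the conditional mean, given $\boldsymbol z_{l-1}=\boldsymbol z$, of summand $l$ of (1.1) multiplied by $1\{\boldsymbol z_l\in A\}$. By Markov's inequality, whatever the past, that summand exceeds $e^{-2cD}m_*$ with probability at most $2e^{-2cD}$.

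Let $O$ be the set of matrices $\boldsymbol\beta_*$ with $t_*$ rows and positive entries, whose rows are not all equal, and for which $p_{\boldsymbol\beta_*}\in\mathcal U$. This set is open and nonempty. If the documents are generated from $\boldsymbol\beta_*\in O$, then almost surely $\hat p\to p_{\boldsymbol\beta_*}$, so the bounds above apply for all large $D$.

*Proof of Part 1* This follows from a union bound over the $m$ summands.

*Proof of Part 2* The algorithm computes $(n+1)m\le2e^{cD}$ summands. So, except on an event of probability at most $4e^{-cD}$, all its estimates for $t\ge2$ are at most $e^{-2cD}m_{\boldsymbol w}(1)$. The estimate for $t=1$ is exact.

For any $q_T$, the probability that a given iteration moves from $1$ to a state with such a small estimate is at most $e^{-2cD}/\nu_T(1)$. Under B2, a move to $1$ is proposed with probability at least $\delta\nu_T(1)$. From a state with such a small estimate, its acceptance ratio is at least $\delta^2e^{2cD}$, which exceeds $1$ for large $D$. Therefore

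$$\Pr(T_n\ne1\mid\boldsymbol w)\le(1-\delta\nu_T(1))^n+Ce^{-cD}.$$

If $T_0=1$, the first term and Condition B2 are not needed.

It remains to show that $\nu_{T\mid\boldsymbol w}(1)\to0$. The distribution $p_{\boldsymbol\beta_*}$ lies outside the compact set of one-topic document distributions. So by (A.14),

$$\limsup_D D^{-1}\log m_{\boldsymbol w}(1)<-\mathrm{Ent}(p_{\boldsymbol\beta_*}).$$

Integrating over arbitrarily small neighborhoods of $\boldsymbol\beta_*$ gives $\liminf_D D^{-1}\log m_{\boldsymbol w}(t_*)\ge-\mathrm{Ent}(p_{\boldsymbol\beta_*})$. Hence $m_{\boldsymbol w}(1)/m_{\boldsymbol w}(t_*)\to0$ almost surely, and the proof is complete. $\square$
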